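# A Sharp Complexity Threshold for Quasi-Convex Optimization with Noisy Subgradients in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a nondifferentiable quasi-convex function without plateaus over a known closed convex set in $\mathbb R^n$. The only information is a unit quasi-subgradient corrupted by adversarial noise of norm at most $R<1$. A point is $(\delta,\tau)$-stationary if a convex combination of unit quasi-subgradients taken within distance $\delta$, plus a normal to the constraint set, has norm at most $\tau$. For fixed $n$ and every $\tau\in(R,1)$, we show that $O(\log^n(d/\delta))$ queries suffice to visit such a point, where $d$ bounds the initial distance to a minimizer. The threshold is exact: for $\tau<R$, $n\ge2$ and no constraints, the optimal number of queries is $\Theta((d/\delta)^{n-1})$. As a consequence, an unconstrained convex function with Hölder continuous gradient can be minimized to accuracy $\epsilon$ from $O(\log^n(1/\epsilon))$ noisy directions, at every noise level below one. The method is a bisection on homology classes. Only oracle calls are counted, and the constants grow rapidly with $n$.

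**Keywords** quasi-convex optimization, noise, quasi-subgradient, oracle complexity, approximate stationarity, bisection.

## 1 Introduction

Subgradient methods tolerate inexact information, and their behavior under persistent noise has been studied for a long time. Solodov and Zavriev [16] showed that bounded perturbations drive gradient-type methods to approximately stationary points. Bolte et al. [1] obtained results of this kind for semialgebraic functions. For convex problems, Nedić and Bertsekas [13] bounded the resulting error in objective values.

For quasi-convex functions, a subgradient is replaced by a normal to a sublevel set, and only its direction carries information. Kiwiel [11] analyzed the exact method. Hu, Yang and Sim [7] considered the problem

$$\min f(x)\quad\text{s.t. } x\in X, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is quasi-convex, $X$ is closed and convex, and each unit normal is perturbed by a vector of norm at most $R$. Under a Hölder condition of order $p$ and modulus $\mu$, their method reaches the tolerance $\mu(R\operatorname{diam}X)^p$. With exact sublevel sets, this tolerance vanishes if $f$ has weak sharp minima of order $p$ and modulus $\eta$, and $R<(\eta/\mu)^{1/p}$. Their efficiency estimate approaches its limit at the rate $k^{-1/2}$.

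These results concern one method. We ask what the same noisy information allows an arbitrary method to achieve, and at what cost.

Without noise, cutting-plane methods need only logarithmically many queries in fixed dimension [14]. Their inexact versions in [4, 10], including the multidimensional dichotomy of Gladin et al. [4], require errors that shrink with the target accuracy. The same is true of cuts estimated from comparisons [15]. Constant relative errors are allowed in the analysis of gradient descent in [18] and in the high-dimensional lower bounds of [17], where the objective is smooth and convex and the complexity is polynomial in the inverse accuracy. Bouchard et al. [2] study a related planar search with angular hints, in which the cost is the distance travelled.

We locate the exact point at which the problem changes from polynomial to polylogarithmic complexity. Accuracy is measured by a normalized version of Goldstein's approximate stationarity [5]. This measure implies bounds of both types found in [7] (Proposition 2.1), and it is much stronger for smooth functions. For fixed $n$, and functions without plateaus, we prove the following.

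1. For every $R<\tau<1$, a deterministic method visits a $(\delta,\tau)$-stationary point within $O(\log^n(d/\delta))$ queries. Without using function values, it also returns a point within distance $\delta$ of the feasible sublevel set of such a point (Theorem 4.1). Neither continuity nor a growth condition is assumed.
2. For $\tau<R<1$, $n\ge2$ and $X=\mathbb R^n$, the optimal number of queries is $\Theta((d/\delta)^{n-1})$, even for randomized methods (Theorem 5.1).
3. For every $R<1$, unconstrained convex functions with Hölder continuous gradients can be minimized to accuracy $\epsilon$ with $O(\log^n(1/\epsilon))$ queries (Corollary 4.1). The same number suffices to visit an approximate zero of a Lipschitz pseudo-monotone map (Theorem 4.2).

The main difficulty is that a noisy normal excludes only a cone, which is very narrow when $R$ is close to one. The remaining region is not convex, so the usual volume arguments do not apply. Bisection by topological degree [9] does not need convexity, but for general Lipschitz fields it is subject to polynomial lower bounds [6].

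We use two consequences of quasi-convexity. Certificates that points are non-optimal can be averaged, and they can be extended along rays. Together these let us enlarge a small cycle of excluded points to a fixed large scale. At that scale the excluded set has a finite description, which can change only boundedly often. Filling cycles of successive dimensions then costs one logarithmic factor per dimension.

Our bounds count oracle calls only, and the method is not proposed for practical use. We treat the noise of [7], but not its additional errors in the level of the sublevel sets. We do not treat $\tau=R$, and we do not prove that the exponent $n$ of the logarithm is optimal.

Section 2 gives the notation and the oracle model. Section 3 develops the bisection method, and Section 4 derives its convergence properties. Section 5 determines the complexity below the noise level.

## 2 Preliminaries

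### 2.1 Notation and terminology

We write $B(x,\rho)$ for the closed Euclidean ball and $B$ for the unit ball. The projection onto $X$ is $P_X$, and the normal cone at $z\in X$ is $N_X(z)$. The optimal set and value of (1.1) are $X^*$ and $f_*$. The sublevel sets are

$$S_f(y)=\{x:f(x)<f(y)\},\qquad \bar S_f(y)=\{x:f(x)\le f(y)\}.$$

The symbols $C_n,b_n$ denote constants depending only on $n$, whose values may change between statements.

We use reduced singular homology $\tilde H$ with coefficients in $\mathbb Z/2$; see [12]. Thus a $0$-cycle is a sum of an even number of points. The support of a chain $Z$ is denoted by $|Z|$.

A *complex of mesh $s$* is a finite set of closed cells of the grid $s\mathbb Z^n$ that contains all faces of its cells. Cells are regarded as singular chains by a standard subdivision. Every singular cycle in a complex is homologous there to a cellular cycle. Every cellular cycle in a box of the grid bounds a cellular chain in that box. We also need the following case of the acyclic carrier theorem.

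**Lemma 2.1.** *Let $\phi$ assign to each cell $\sigma$ of dimension at most $j$ in a complex a chain of the same dimension supported in $\sigma+\rho B$. Suppose that vertices are sent to single points and that $\partial\phi(\sigma)=\phi(\partial\sigma)$. Then every cellular $j$-cycle $Z$ is homologous to $\phi(Z)$ in $|Z|+\rho B$.*

*Proof.* By induction on the dimension, choose a chain $D\sigma$ in $\sigma+\rho B$ with $\partial D\sigma=\phi(\sigma)+\sigma+D\partial\sigma$. This is possible because the right side is a cycle in a convex set. Then $\partial DZ=\phi(Z)+Z$. ∎

### 2.2 Quasi-subgradients and approximate stationarity

Following [7], the quasi-subdifferential of $f$ at $y$ is

$$\bar\partial^*f(y)=\{g:\langle g,x-y\rangle\le0\ \text{ for all }x\in S_f(y)\}.$$

It always contains a unit vector [7, Lemma 2.1]. We make two assumptions on the problem.

**Assumption 1.** *$f$ is quasi-convex and has no plateaus: $\bar S_f(y)\subset\operatorname{cl}S_f(y)$ whenever $y\in X$ and $S_f(y)\ne\emptyset$.*

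**Assumption 2.** *A point $x_0\in X$ and a number $d>0$ are known such that $X^*\cap B(x_0,d)\neq\emptyset$.*

Assumption 1 holds for convex functions, and for differentiable quasi-convex functions whose critical points are all global minimizers. It gives

$$y\in X,\ \ S_f(y)\ne\emptyset,\ \ g\in\bar\partial^*f(y),\ \ f(x)\le f(y)\quad\Longrightarrow\quad\langle g,x-y\rangle\le0. \tag{2.1}$$

**Definition 2.1.** *For $z\in X$, let $\Gamma_\delta(z)$ be the set of unit quasi-subgradients of $f$ at points of $X\cap B(z,\delta)$. The point $z$ is $(\delta,\tau)$-stationary if $\operatorname{conv}\Gamma_\delta(z)+N_X(z)$ contains a vector of norm at most $\tau$.*

If $S_f(y)=\emptyset$ for some $y\in X\cap B(z,\delta)$, then $\Gamma_\delta(z)$ is the whole unit sphere, so $z$ is $(\delta,0)$-stationary. The next result relates the definition to the tolerances of [7].

**Proposition 2.1.** *Suppose that $X^*$ is nonempty and closed, and that $f(x)-f_*\le\mu\operatorname{dist}(x,X^*)^p$ on $\mathbb R^n$. If $z$ is $(\delta,\tau)$-stationary, then some $y\in X\cap B(z,\delta)$ satisfies*

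$$f(y)\le f_*+\mu\big(\tau\operatorname{dist}(z,X^*)+\delta\big)^p.$$

*If also $f(x)-f_*\ge\eta\operatorname{dist}(x,X^*)^p$ on $X$ and $\tau<\kappa:=(\eta/\mu)^{1/p}$, then*

$$\operatorname{dist}(z,X^*)\le\frac{1+\kappa}{\kappa-\tau}\,\delta.$$

*Proof.* Let $x^*$ be a point of $X^*$ nearest to $z$. Some $\bar g\in\operatorname{conv}\Gamma_\delta(z)$ satisfies $\langle\bar g,z-x^*\rangle\le\tau\|z-x^*\|$. Hence a unit quasi-subgradient $g$ at some $y\in X\cap B(z,\delta)$ satisfies

$$\langle g,y-x^*\rangle\le t_0:=\tau\|z-x^*\|+\delta.$$

For $t>t_0$, the point $x^*+tg$ is not in $S_f(y)$. Thus $f(y)\le f(x^*+tg)\le f_*+\mu t^p$, which proves the first claim. Under the growth condition we obtain $\kappa(\operatorname{dist}(z,X^*)-\delta)\le t_0$, which proves the second. ∎

### 2.3 The noisy oracle and its direction field

**Assumption 3.** *A query at $y\in X$ returns $\tilde g(y)=g(y)+r(y)$, where $g(y)$ is a unit vector in $\bar\partial^*f(y)$ and $\|r(y)\|\le R<1$.*

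Both $g(y)$ and $r(y)$ may be chosen adversarially. A method knows $X$, $x_0$, $d$ and $R$, but receives no function values. Our method stores the answers and never repeats a query.

**Example 2.1.** Let $f(x)=\|(\kappa(x_1-a),x_2)\|$ on $\mathbb R^2$, with $\kappa>0$ small. The low-noise condition of [7] requires $R<\kappa$. Wherever $\kappa^2|x_1-a|<R|x_2|$, the oracle may answer $(0,\operatorname{sgn}x_2)$, which does not depend on $a$. A method therefore has to find a thin valley before it can learn which way to move along it.

We now interpolate the answers. Fix $\delta>0$, and let $\lambda_v$ be the multilinear hat functions of the grid $(\delta/\sqrt n)\mathbb Z^n$. They sum to one, and $\lambda_v(x)>0$ for at most $2^n$ vertices $v$, all within distance $\delta$ of $x$. For $x\in\mathbb R^n$, put

$$\nu(x)=\frac{x-P_Xx}{\max\{\delta,\operatorname{dist}(x,X)\}},\qquad \theta(x)=\|\nu(x)\|,$$

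$$w(x)=(1-\theta(x))\sum_v\lambda_v(x)\,\tilde g(P_Xv)+\nu(x). \tag{2.2}$$

The field $w$ is continuous and $\|w\|\le2$. It can be determined on a whole ball of radius $t$ with $C_n(1+t/\delta)^n$ queries.

To *probe* $x$ means to query the at most $2^n+1$ points of

$$Y(x)=\{P_Xx\}\cup\{P_Xv:\lambda_v(x)>0\}\subset X\cap B(P_Xx,\delta).$$

The next lemma is where the inequality $\tau>R$ enters.

**Lemma 2.2.** *Let Assumption 3 hold, let $R<\tau<1$, and put $c=(\tau-R)^2/16$. Suppose that $x$ has been probed and $P_Xx$ is not $(\delta,\tau)$-stationary. Then one of the following holds:*

*(a) $x\notin X$ and $\langle \nu(x)/\|\nu(x)\|,w(x)\rangle\ge c$;*

*(b) $\operatorname{dist}(x,X)<\delta$ and $\langle g(y),w(x)\rangle\ge c$ for some $y\in Y(x)$.*

*Proof.* Write $\theta=\theta(x)$, and let $\bar w$ be the vector (2.2) with $g$ in place of $\tilde g$. Then $\|w(x)-\bar w\|\le(1-\theta)R$ and $\|\bar w\|\ge2\theta-1$. Since $\nu(x)\in N_X(P_Xx)$, the hypothesis also gives $\|\bar w\|\ge(1-\theta)\tau$.

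Use the last bound when $\theta\le3/4$, and the preceding one otherwise. In both cases $\|\bar w\|-(1-\theta)R\ge(\tau-R)/4$. Therefore

$$\langle\bar w,w(x)\rangle\ge\|\bar w\|\big(\|\bar w\|-(1-\theta)R\big)\ge c.$$

Now $\bar w$ is a convex combination of the vectors $g(P_Xv)$, with total weight $1-\theta$, and of $\nu(x)/\|\nu(x)\|$, with weight $\theta$. One of the vectors with positive weight has inner product at least $c$ with $w(x)$. ∎

## 3 A topological bisection method

In this section $0<c<1$ and $0<\delta\le d$. We use only the continuity of $w$, the bound $\|w\|\le2$, and the cost of evaluating $w$.

### 3.1 Margin functions

Let $\Pi$ be the finite set of points probed so far.

**Definition 3.1.** *A margin function for $\Pi$ is a function $\psi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ with the following properties:*

- *(M1) $\psi(\cdot,q)$ is $1$-Lipschitz for every $q$;*
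- *(M2) $\psi(u,\cdot)$ is quasi-concave for every $u$;*
- *(M3) $\psi(q+t(u-q),q)\ge t\,\psi(u,q)$ for all $u,q$ and $t\ge1$;*
- *(M4) $\psi(x+tw(x),x)\ge ct-4\delta$ for all $x\in\Pi$ and $t\ge0$;*
- *(M5) $\psi(x_0,q)\le d$ for every $q$.*

One may think of $\psi(u,q)$ as the distance from $u$ to the set of points that are no worse than $q$. Section 4 shows that a margin function exists as long as no stationary point has been visited. **The method stops as soon as $\Pi$ has no margin function.** This test depends only on the answers received.

Until the method stops, let $\hat\psi$ be the pointwise infimum of all margin functions for $\Pi$. It is itself a margin function, and it can only increase when $\Pi$ grows.

For $a,b>0$, call $q$ an *$(a,b)$-witness* of $u$ if

$$\hat\psi(u,q)>a\quad\text{and}\quad\|u-q\|<b.$$

Let $U(a,b)$ be the set of points that have such a witness. A witness remains a witness when $a$ decreases, $b$ increases or $\Pi$ grows.

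**Lemma 3.1.** *The set $U(a,b)$ is open, and the following statements hold.*

*(i) $U(a,b)+\rho B\subset U(a-\rho,b+\rho)$ for $0\le\rho<a$.*

*(ii) The $(a,b)$-witnesses of a point form a convex set, and a witness can be selected continuously on $U(a,b)$.*

*(iii) If $q$ is an $(a,b)$-witness of $u$ and $t\ge0$, then $q$ is a $((1+t)a,(1+t)b)$-witness of $u+t(u-q)$.*

*Proof.* Part (i) follows from (M1), and part (iii) from (M3). Convexity follows from (M2). By (M1), a witness of $u$ is also a witness of all points near $u$. This proves openness, and a partition of unity combines these locally constant choices into a continuous selection, as in Browder [3]. ∎

### 3.2 Filling cycles

Define

$$s_0=8\delta/c,\qquad \Lambda(s)=1+\ln(s/s_0),\qquad A_0=3\sqrt n/c,\qquad A_k=18A_{k-1}^4.$$

Then $3A_k\le(3A_0)^{4^k}$, so each $A_k$ is bounded by a polynomial in $1/c$.

Let $\mathcal K$ be a complex of mesh $s$. A *$k$-frame* over $\mathcal K$ assigns to each cell $\sigma$ of dimension at most $k$ a chain $\phi(\sigma)$ of the same dimension. Vertices must be sent to single points, and we require

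$$\partial\phi(\sigma)=\phi(\partial\sigma),\qquad |\phi(\sigma)|\subset U(s/A_k,A_ks)\cap(\sigma+A_ksB).$$

A frame is thus a displaced copy of the $k$-skeleton in which every point has a witness.

**Proposition 3.1.** *Let $0\le k\le n$, and let $\mathcal K$ be a complex of mesh $s\ge s_0$ with $m$ cells. Unless the method stops earlier, it can construct a $k$-frame over $\mathcal K$ with at most $mQ_k\Lambda(s)^k$ queries, where $1\le Q_k\le C_nc^{-b_n}$. All new probes lie within distance $A_ks$ of $\mathcal K$.*

*Proof.* For $k=0$, probe each vertex $v$ and put $\phi(v)=v+sw(v)$. By (M4), $\hat\psi(\phi(v),v)\ge cs/2$. Hence $v$ is an $(s/A_0,A_0s)$-witness of $\phi(v)$.

Let $k\ge1$, assume the result for $k-1$, and write $A=A_{k-1}$. Note that $A\ge3\sqrt n$ and $A\ge3/c$. We say that a $(k-1)$-cycle $Z$ has *scale $\rho$ and centre $z$* if

$$|Z|\subset U(\rho/A,A\rho)\cap B(z,2A\rho).$$

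First construct a $(k-1)$-frame $\phi$ over $\mathcal K$. Let $\sigma$ be a $k$-cell with centre $z_0$. The cycle $Z_0=\phi(\partial\sigma)$ has scale $s$ and centre $z_0$. It suffices, for each such cell in turn, to make $Z_0$ a boundary in

$$U(s/A_k,A_ks)\cap B(z_0,A_ks). \tag{3.1}$$

*Step 1: splitting a cycle.* Let $Z$ have scale $\rho\ge s_0$ and centre $z$. Put

$$\rho'=\frac{\rho}{4A^2},\qquad W(z,\rho)=U\Big(\frac{\rho}{4A^3},\,4A^2\rho\Big)\cap B(z,2A^2\rho).$$

By further probes we produce a possibly empty list of cycles $Z_l$, called the children of $Z$. They have scale $\rho'$ and centres in $B(z,A^2\rho)$, and they satisfy

$$[Z]=\sum_l[Z_l]\quad\text{in }\tilde H_{k-1}(W(z,\rho)). \tag{3.2}$$

*Case 1: $\rho'\ge s_0$.* Let $\mathcal L$ be the union of the cubes of mesh $\rho'$ that meet $|Z|$. Let $\mathcal B$ be the smallest box of that grid containing $\mathcal L$. This box has at most $C_nA^{3n}$ cells and lies in $B(z,3\sqrt nA\rho)\subset B(z,A^2\rho)$.

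In $\mathcal L$, the cycle $Z$ is homologous to a cellular cycle $Z'$. Write $Z'=\sum_l\partial\sigma_l$, where the $\sigma_l$ are $k$-cells of $\mathcal B$. Construct a $(k-1)$-frame $\phi'$ over $\mathcal B$, and put $Z_l=\phi'(\partial\sigma_l)$. Each $Z_l$ has scale $\rho'$, is centred at the centre of $\sigma_l$, and lies in $W(z,\rho)$.

By Lemma 2.1, $Z$ is homologous to $\phi'(Z')=\sum_lZ_l$ in $\mathcal L+A\rho'B$. Every point of this set is within distance

$$(\sqrt n+A)\rho'\le\rho/(2A)$$

of $|Z|$. By Lemma 3.1(i), the set lies in $U(\rho/(2A),2A\rho)\cap B(z,3A\rho)$, which is contained in $W(z,\rho)$. This proves (3.2).

*Case 2: $\rho'<s_0$.* Put $t=4A\rho/c$ and determine $w$ on $B(z,2t)$. Since $t/\delta\le128A^3/c^2$, this takes at most $C_nA^{5n}$ queries. The continuous map $x\mapsto z-tw(x)$ sends this ball into itself, so Brouwer's theorem gives a fixed point $x$.

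Probe $x$. Since $z=x+tw(x)$ and $4\delta\le\rho/2$, property (M4) gives $\hat\psi(z,x)\ge4A\rho-\rho/2$. Hence every $u\in B(z,2A\rho)$ satisfies

$$\hat\psi(u,x)>\rho,\qquad \|u-x\|\le2A\rho+2t<4A^2\rho.$$

The whole ball $B(z,2A\rho)$ therefore lies in $W(z,\rho)$. Thus (3.2) holds with no children.

Every descendant of $Z_0$ has scale at most $s$. Summing a geometric series shows that its centre lies in $B(z_0,2A^2s)$. All probes made in splitting these cycles lie in $B(z_0,5A^2s)$, which proves the assertion about their location.

*Step 2: a finite description at scale $s$.* Put

$$\Omega=U\Big(\frac{s}{4A^3},\,17A^4s\Big)\cap B(z_0,17A^4s).$$

Fix a grid whose cubes have diameter $s/(8A^3)$. Let $G$ be the union of its closed cubes that meet $\Omega$. Then $|Z_0|\subset\Omega\subset G$, and Lemma 3.1(i) shows that $G$ is contained in the set (3.1).

The set $G$ can only grow as probes are added. At most $C_nA^{7n}$ cubes can ever belong to it.

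*Step 3: enlarging a cycle.* Let $Z$ be $Z_0$ or one of its descendants, with scale $\rho$ and centre $z$. Suppose that $u\in W(z,\rho)$ and that $q$ is a $(\rho/(4A^3),4A^2\rho)$-witness of $u$. Then

$$u+t(u-q)\in\Omega\qquad\text{for } s/\rho\le t\le4A^2s/\rho. \tag{3.3}$$

Indeed, Lemma 3.1(iii) gives $\hat\psi(u+t(u-q),q)>s/(4A^3)$. The distances from this point to $q$ and to $z_0$ are both at most $16A^4s+4A^2s<17A^4s$.

Choose $(\rho/A,A\rho)$-witnesses $q(u)$ continuously on $|Z|$. Let $[Z]^*\in\tilde H_{k-1}(G)$ be the class of the image of $Z$ under

$$u\mapsto u+(s/\rho)(u-q(u)).$$

By convexity of the witness sets and (3.3), any two selections give maps that are homotopic in $G$. Earlier witnesses remain witnesses, so $[Z]^*$ does not change as long as $G$ does not change.

For $Z_0$, the homotopy $u+t(u-q(u))$, $0\le t\le1$, stays in $\Omega$. Hence $[Z_0]^*$ is the class of $Z_0$ itself in $G$.

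After $Z$ has been split, we claim that

$$[Z]^*=\sum_l[Z_l]^*. \tag{3.4}$$

Choose $(\rho/(4A^3),4A^2\rho)$-witnesses $\bar q(u)$ continuously on $W(z,\rho)$, and put

$$\beta(u)=u+(s/\rho)(u-\bar q(u)).$$

By (3.3), $\beta$ maps $W(z,\rho)$ into $G$. Thus (3.2) gives $\beta_*[Z]=\sum_l\beta_*[Z_l]$.

The witnesses used to define $[Z]^*$ and $[Z_l]^*$ are also $(\rho/(4A^3),4A^2\rho)$-witnesses. On $|Z|$, move $\bar q$ linearly to the selection defining $[Z]^*$. This shows that $\beta_*[Z]=[Z]^*$. On $|Z_l|$, move $\bar q$ to the selection defining $[Z_l]^*$, and then increase the factor from $s/\rho$ to $s/\rho'=4A^2s/\rho$. This shows that $\beta_*[Z_l]=[Z_l]^*$. All these homotopies stay in $G$ by (3.3), which proves (3.4).

*Step 4: the search.* If $Z_0$ is a boundary in $G$, take a chain that it bounds as $\phi(\sigma)$. Otherwise $[Z_0]^*\ne0$, and we start a search at $Z_0$.

Split the current cycle. If $G$ has grown, end the search. If it has not, the class of the current cycle is still nonzero. By (3.4), some child has a nonzero class, and we continue with that child.

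The scale is divided by $4A^2$ at each step, and Case 2 produces no children. Consequently $G$ must grow within $\Lambda(s)$ splittings. We repeat the search from $Z_0$ for as long as $Z_0$ is not a boundary in $G$. By Step 2, there are at most $C_nA^{7n}$ searches.

Each splitting takes at most $C_nA^{5n}Q_{k-1}\Lambda(s)^{k-1}$ queries. We may therefore take $Q_k=C_nA^{12n}Q_{k-1}$, which completes the induction. ∎

### 3.3 Finite termination

**Theorem 3.1.** *There is a deterministic method that, whatever the answers, stops with a set $\Pi$ that has no margin function. It makes at most $C(1+\ln(d/\delta))^n$ queries, and $\Pi\subset B(x_0,Cd)$, where $C=C_nc^{-b_n}$.*

*Proof.* Translate so that $x_0=0$. Put $s=A_nd$, so that $s\ge s_0$, and put $m=\lceil A_n\rceil+1$. The method attempts to construct an $n$-frame $\phi$ over the cube $[-ms,ms]^n$, with mesh $s$. Proposition 3.1 gives the stated bounds.

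Suppose that the construction is completed and a margin function still exists. Let $\Sigma$ be the sum of the $n$-cells. The chain $\phi(\Sigma)$ lies in $U(d,A_ns)$, and this set does not contain $0$ by (M5). Hence $\phi(\partial\Sigma)$ is a boundary in $\mathbb R^n\setminus\{0\}$.

By Lemma 2.1, $\phi(\partial\Sigma)$ is homologous to $\partial\Sigma$ in $|\partial\Sigma|+A_nsB$, which also avoids $0$. But $\partial\Sigma$ generates $\tilde H_{n-1}(\mathbb R^n\setminus\{0\})$. This is a contradiction. ∎

## 4 Convergence properties above the noise level

### 4.1 Approximate stationarity

We run the method of Theorem 3.1 with $c=(\tau-R)^2/16$. It remains to interpret its termination and to choose an output without function values. For the latter purpose, we construct one margin function from several objectives that could have produced the same answers.

**Theorem 4.1.** *Let Assumptions 1–3 hold, let $R<\tau<1$ and $0<\delta\le d$, and put $C=C_n(\tau-R)^{-b_n}$. There is a deterministic method that makes at most*

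$$C\big(1+\ln(d/\delta)\big)^n$$

*queries and returns a point $\hat z\in X\cap B(x_0,Cd)$ with the following property. Some query point $z\in B(x_0,Cd)$ is $(\delta,\tau)$-stationary and satisfies*

$$\operatorname{dist}\big(\hat z,\;X\cap\bar S_f(z)\big)\le\delta.$$

*Proof.* Let $\Pi$ be the final set of probes. It is nonempty, because the zero function is a margin function for the empty set.

Let $\mathcal F$ be the class of functions that satisfy Assumptions 1–2 and could have produced all the answers. It contains $f$ and is known to the method. For $h\in\mathcal F$, fix unit quasi-subgradients $g_h(y)$ that account for the answers, and define

$$\ell_h=\max\{h(P_Xx):x\in\Pi,\ P_Xx\text{ is }(\delta,\tau)\text{-stationary for }h\},$$

with $\max\emptyset=-\infty$. We claim that some $\hat x\in\Pi$ satisfies

$$\min_{y\in Y(\hat x)}h(y)\le\ell_h\qquad\text{for every }h\in\mathcal F. \tag{4.1}$$

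The method returns $\hat z=P_X\hat x$. Taking $h=f$ in (4.1) then proves the theorem, since $Y(\hat x)\subset X\cap B(\hat z,\delta)$.

Suppose that the claim is false. For each $x\in\Pi$, choose $h_x\in\mathcal F$ violating (4.1) at $x$. Add a constant to it so that

$$\min_{Y(x)}h_x>0>\ell_{h_x}.$$

Let $\mathcal H$ be this finite family, and let $Y=\bigcup_{x\in\Pi}Y(x)$. Define

$$K_h(a)=\operatorname{conv}\{y\in Y:h(y)\le a\},$$

$$F(q)=\min\{a:\ q\in K_h(a)+2\delta B\ \text{ for all }h\in\mathcal H\},$$

with $F(q)=+\infty$ if no such $a$ exists. For finite $a$, the set $\{F\le a\}$ is convex and lies in $X+2\delta B$.

Call $(h,y)\in\mathcal H\times Y$ a *cut* if $S_h(y)\neq\emptyset$. Put

$$\psi_1(u,q)=\operatorname{dist}(u,X)-\max\{2\delta,\operatorname{dist}(q,X)\},$$

$$\psi_2(u,q)=\max\big\{\langle g_h(y),u-y\rangle-2\delta:\ (h,y)\text{ is a cut and }h(y)\ge F(q)\big\}.$$

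We show that $\psi=\max\{0,\psi_1,\psi_2\}$ is a margin function for $\Pi$, contrary to Theorem 3.1.

*(M1) and (M3).* The function $\psi(\cdot,q)$ is convex and $1$-Lipschitz. If $h(y)\ge F(q)$, then $q$ is within $2\delta$ of $K_h(h(y))$. By (2.1), it follows that $\psi_2(q,q)\le0$. Thus $\psi(q,q)=0$, and convexity gives (M3).

*(M2).* Fix $u$ and $m\ge0$. The set $\{q:\psi_1(u,q)>m\}$ is convex, and it contains $X+2\delta B$ whenever it is nonempty. The set $\{q:\psi_2(u,q)>m\}$ is empty or has the form $\{F\le a\}$ with $a$ finite. The two sets are therefore convex and nested, so their union is convex.

*(M4).* Let $x\in\Pi$. Choose $h\in\mathcal H$ maximizing $a:=\min_{Y(x)}h$. Then $a>0>\ell_h$. Since $P_Xx\in Y(x)$, this point is not $(\delta,\tau)$-stationary for $h$. In particular, $(h,y)$ is a cut for every $y\in Y(x)$. Apply Lemma 2.2 to $h$.

In case (a), convexity of the distance function gives

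$$\operatorname{dist}(x+tw(x),X)\ge\operatorname{dist}(x,X)+ct.$$

Hence $\psi_1(x+tw(x),x)\ge ct-2\delta$.

In case (b), all points of $Y(x)$ are within $2\delta$ of $x$. Every member of $\mathcal H$ is at most $a$ at one of these points, so $F(x)\le a$. The point $y$ given by the lemma satisfies $h(y)\ge a\ge F(x)$. Therefore

$$\psi_2(x+tw(x),x)\ge ct-\|x-y\|-2\delta\ge ct-4\delta.$$

*(M5).* We have $\psi_1(x_0,q)<0$ because $x_0\in X$. For a cut $(h,y)$, let $x_h^*\in B(x_0,d)$ minimize $h$ over $X$. By (2.1), $\langle g_h(y),x_h^*-y\rangle\le0$. Thus $\langle g_h(y),x_0-y\rangle\le d$, and (M5) follows. ∎

### 4.2 Convergence in objective values

Proposition 2.1 turns Theorem 4.1 into bounds on the best objective value and, under weak sharp minima, on the distance to $X^*$. For smooth unconstrained problems, the noise leaves no residual error and no low-noise condition is needed.

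**Corollary 4.1.** *Let $X=\mathbb R^n$, and let Assumptions 2–3 hold with any $R<1$. Suppose that $f$ is convex and differentiable, and that for some $\alpha\in(0,1]$,*

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\alpha\quad\text{for all }x,y.$$

*Given $M$, $\alpha$ and $0<\epsilon\le Md^{1+\alpha}$, a deterministic method returns $\hat z$ with $f(\hat z)\le f_*+\epsilon$ after*

$$O\Big(\big(1+\ln(Md^{1+\alpha}/\epsilon)\big)^n\Big)$$

*queries. The implied constant depends only on $n$, $R$ and $\alpha$.*

*Proof.* Apply Theorem 4.1 with $\tau=(1+R)/2$, and let $z$ be the stationary point that it provides. We first show that

$$\|\nabla f(z)\|\le M\delta^\alpha/\sqrt{1-\tau^2}.$$

Otherwise every gradient on $B(z,\delta)$ is nonzero and makes an angle with $\nabla f(z)$ whose cosine exceeds $\tau$. The unit quasi-subgradients on this ball are the normalized gradients, so $z$ could not be $(\delta,\tau)$-stationary.

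Both $z$ and $\hat z$ are within $(C+1)d$ of a minimizer. Moreover, $f(y)\le f(z)$ for some $y\in B(\hat z,\delta)$. Convexity now gives

$$f(\hat z)-f_*\le\delta\|\nabla f(\hat z)\|+(C+1)d\,\|\nabla f(z)\|\le C'Md\,\delta^\alpha,$$

where $C'\ge1$ depends only on $n$ and $R$. Take $\delta=(\epsilon/(C'Md))^{1/\alpha}$. ∎

The method sees only directions. It therefore behaves in the same way on any strictly increasing continuous transform of $f$, convex or not.

### 4.3 Pseudo-monotone equations

Theorem 3.1 does not require an objective function. A map $T:\mathbb R^n\to\mathbb R^n$ is pseudo-monotone [8] if

$$\langle T(y),y'-y\rangle>0\quad\Longrightarrow\quad\langle T(y'),y'-y\rangle>0.$$

This class contains all monotone maps, including those associated with smooth convex-concave saddle-point problems.

**Theorem 4.2.** *Let $T$ be pseudo-monotone and $M$-Lipschitz, with a zero $x^*\in B(x_0,d)$. Suppose that a query at $y$ returns $T(y)/\|T(y)\|$ with error at most $R<1$, or any vector of norm at most $2$ if $T(y)=0$. For $0<\epsilon\le Md$, a deterministic method queries a point with $\|T\|\le\epsilon$ within $O((1+\ln(Md/\epsilon))^n)$ queries. The implied constant depends only on $n$ and $R$.*

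*Proof.* Use (2.2) with $X=\mathbb R^n$, and run the method of Theorem 3.1 with

$$c=\frac{1-R}{2},\qquad \delta=\frac{(1-R)\epsilon}{4M}.$$

Suppose that $\|T(x)\|>\epsilon$ for all $x\in\Pi$. On $B(x,\delta)$, the normalized map differs from its value at $x$ by at most $2M\delta/\epsilon=c$. Hence

$$\langle T(x)/\|T(x)\|,w(x)\rangle\ge1-R-c=c. \tag{4.2}$$

Define

$$D(q)=\{y:\langle T(y),y-q\rangle>0\},\qquad \psi(u,q)=\operatorname{dist}(u,\mathbb R^n\setminus D(q)).$$

Property (M1) is immediate, and (M5) holds because $x^*\notin D(q)$. The inequality $\psi(u,q)\ge m$ says that $\langle T(y),y-q\rangle>0$ whenever $\|y-u\|<m$. This condition is convex in $q$, which gives (M2).

By pseudo-monotonicity, every dilation about $q$ with ratio at least one maps $D(q)$ into itself. This gives (M3). Also, $D(x)$ contains the half-space $\{y:\langle T(x),y-x\rangle>0\}$, so (4.2) gives (M4). Thus $\psi$ is a margin function, contrary to Theorem 3.1. ∎

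## 5 Efficiency below the noise level

We finally show that the condition $\tau>R$ in Theorem 4.1 cannot be relaxed to any $\tau<R$, and we determine the complexity in that range. The upper bound is a discrete form of the classical fact that a set with uniform exterior cones lies on finitely many Lipschitz graphs.

**Theorem 5.1.** *Let $n\ge2$, $X=\mathbb R^n$, $0\le\tau<R<1$ and $0<\delta\le d$. Consider all problems satisfying Assumptions 1–3.*

*(i) Suppose that a possibly randomized method, on every such problem, includes a $(\delta,\tau)$-stationary point among its first $N$ queries with probability at least $1/2$. Then*

$$N\ge\frac12\Big(\frac d\delta\sqrt{1-\tau^2/R^2}\Big)^{n-1}.$$

*This remains true if $f$ is required to be convex and $1$-Lipschitz.*

*(ii) A deterministic method queries a $(\delta,0)$-stationary point within $O((d/\delta)^{n-1})$ queries. The implied constant depends only on $n$ and $R$.*

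*Proof.* Take $x_0=0$.

(i) Write $x=(x',x_n)$. For $a\in\mathbb R^{n-1}$ with $\|a\|\le d$, let

$$f_a(x)=R\|x'-a\|+\sqrt{1-R^2}\,|x_n|.$$

This function is convex and $1$-Lipschitz. With the convention $\operatorname{sgn}0=1$, the answer $(0,\sqrt{1-R^2}\operatorname{sgn}x_n)$ is at distance $R$ from a unit subgradient at every $x$. It does not depend on $a$, so the queries do not depend on $a$ either.

Suppose that $\|z'-a\|>\delta/\sqrt{1-\tau^2/R^2}$. For $y\in B(z,\delta)$, put $e_y=(y'-a)/\|y'-a\|$. Then $\langle e_y,e_z\rangle>\tau/R$.

The unit quasi-subgradients at $y$ are the normalizations of the vectors $(Re_y,t)\in\partial f_a(y)$, which have norm at most one. Each of them therefore has inner product greater than $\tau$ with $(e_z,0)$. Thus $z$ is not $(\delta,\tau)$-stationary.

Choose $a$ uniformly in the ball of radius $d$. A given query is stationary with probability at most

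$$\Big(\frac{\delta}{d\sqrt{1-\tau^2/R^2}}\Big)^{n-1}.$$

The union bound proves (i).

(ii) It suffices to query a point within $\delta$ of a minimizer. Fix $x^*\in X^*\cap B(0,d)$, and assume that no minimizer is queried.

For a query $y$, let $u_y=\tilde g(y)/\|\tilde g(y)\|$. This vector makes an angle at most $\arcsin R$ with $g(y)$, and $\langle g(y),x^*-y\rangle\le0$. Hence $x=x^*$ satisfies

$$\langle u_y,x-y\rangle\le R\|x-y\|. \tag{5.1}$$

Begin with the cube $[-d,d]^n$. At each stage, query the centres of the current cubes. Retain a cube only if it contains a point satisfying (5.1) for all queries so far. Divide each retained cube into $2^n$ equal cubes. A cube containing $x^*$ is always retained. We may therefore stop after the first stage at which the side $s$ satisfies $\sqrt n\,s/2\le\delta$.

To count the retained cubes, cover the unit sphere by finitely many caps of radius $(1-R)/2$. Let $y$ and $\bar y$ be centres of retained cubes of side $s$, with $u_y$ and $u_{\bar y}$ in the same cap, centred at $e$. Apply (5.1) for each of these queries to a retained point in the other cube. This gives

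$$|\langle e,y-\bar y\rangle|\le\frac{1+R}2\|y-\bar y\|+\sqrt n\,s.$$

If $P$ denotes the projection onto $e^\perp$, it follows that

$$\frac{1-R}2\|y-\bar y\|\le\|P(y-\bar y)\|+\sqrt n\,s.$$

Thus only a bounded number of the centres belonging to this cap project into any one cube of side $s$ in $e^\perp$. There are consequently $O((d/s)^{n-1})$ retained cubes at that stage. Summing over the dyadic values of $s$ proves (ii). ∎
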